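\documentclass[11pt]{amsart}

\title[Entries of random matrices of arbitrary rank]{On the distribution of the entries of a\\ random matrix of arbitrary rank over a finite field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{bbm}
\usepackage{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*),itemsep=0.5em,topsep=0.5em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\ct}{ct}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
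\newcommand{\one}{\mathbbm{1}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dk}{d_{\mathrm{K}}}
\newcommand{\eps}{\varepsilon}

\allowdisplaybreaks

\begin{document}

\begin{abstract}
Let $\A$ be a nonempty proper subset of the finite field $\F_q$, and let $\M$ be a uniformly random $m\times n$ matrix of rank $r$ over $\F_q$, where $1\le r\le m\le n$.
We show that the number of entries of $\M$ in $\A$ is within total variation distance $O(q^{1-r}+mq^{1-m})$ of an explicit mixture of binomial laws, with an absolute implied constant.
If $\M$ is conditioned to have no zero row or column, then a single binomial law suffices, and in this form both terms of the bound are sharp.
For fixed $q$ and $\A$, and $m\to+\infty$, we prove that this number is asymptotically normal, under some normalization, if and only if $|r-\log_q m|\to+\infty$.
We also give rates of convergence, and we find the limit laws in the remaining range.
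\end{abstract}

\maketitle

\section{Introduction}

Let $\A$ be a nonempty proper subset of the field $\F_q$ with $q$ elements.
Given a matrix $\M$ over $\F_q$, write $\ct_\A(\M)$ for the number of its entries lying in $\A$; for $\A=\F_q^*$ this is the \emph{weight} of $\M$.
We study $\ct_\A(\M)$ when $\M$ is uniformly distributed among the $m\times n$ matrices of rank $r$.
Throughout, $1\le r\le m\le n$, where the last inequality can always be arranged by transposition.

Migler, Morrison, and Ogle~\cite{MMO} raised the problem of counting matrices by rank and weight.
They computed the mean weight, and they treated the case $r=1$.
After a first result over $\F_2$~\cite{San1}, Sanna~\cite{San2} showed that $\ct_\A(\M)$ is asymptotically normal as $m\to+\infty$ with $r,q,\A$ fixed, and he asked what happens if $r$ grows.
Chan and Xiong~\cite{CX} used the method of moments to obtain asymptotic normality, for fixed $q$ and $\A$, when $m-r\to+\infty$ and one of the following holds: $q^r/m\to0$; or $q^r/n^a\to+\infty$ for every $a>0$; or $m\asymp n$ and $q^r/m\to+\infty$.
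These two limit theorems come without a rate.
For invertible matrices, Gorodetsky~\cite{Gor} recently proved total variation bounds for other statistics, such as diagonals and submatrices.

Our main result approximates the law of $\ct_\A(\M)$ in total variation, uniformly in all the parameters.
Put
\begin{equation*}
p_r:=\frac{|\A|q^{r-1}-\one[0\in\A]}{q^r-1},
\end{equation*}
which is the probability that the dot product of two independent uniform nonzero vectors of $\F_q^r$ lies in $\A$.

\begin{theorem}\label{thm:tv}
There is an absolute constant $C$ such that the following holds for all prime powers $q$, all nonempty $\A\subsetneq\F_q$, and all $1\le r\le m\le n$.
\begin{enumerate}
\item\label{tv:i} If $\M$ is uniform among the $m\times n$ matrices of rank $r$ having no zero row and no zero column, then
\begin{equation*}
\dtv\big(\ct_\A(\M),\Bin(mn,p_r)\big)\le C\big(q^{1-r}+mq^{1-m}\big).
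\end{equation*}
\item\label{tv:ii} Let $R\sim\Bin(m,1-q^{-r})$ and $S\sim\Bin(n,1-q^{-r})$ be independent, and let $T$ be such that, given $R$ and $S$, the law of $T-\one[0\in\A](mn-RS)$ is $\Bin(RS,p_r)$.
If $\M$ is uniform among all $m\times n$ matrices of rank $r$, then
\begin{equation*}
\dtv\big(\ct_\A(\M),T\big)\le C\big(q^{1-r}+mq^{1-m}\big).
\end{equation*}
\end{enumerate}
\end{theorem}

In words, once the zero rows and columns are set aside, the count behaves as if the other entries were independent.
The bound is at most $\eta:=2Crq^{1-r}$.
Hence it tends to zero if $r\to+\infty$, and also if $r\ge2$ and $q\to+\infty$, whatever $m$, $n$, and $\A$ do.
In these regimes it solves the counting problem for typical weights: by Markov's inequality, the proportion of rank-$r$ matrices with $\ct_\A(\M)=k$ is $(1+O(\sqrt\eta))\,\Prob[T=k]$ for all $k$ outside a set that contains $T$ with probability $O(\sqrt\eta)$.
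Both terms in~\ref{tv:i} have the correct order for every $q$ and every $r\ge2$ (see Remark~\ref{rmk:tv}).

For fixed $q$, we can then describe the limiting behavior at every rank.
Put $\alpha:=|\A|/q$, $\gamma:=\alpha-\one[0\in\A]\neq0$, and
\begin{align*}
\lambda&:=mq^{-r}, & \mu&:=(\alpha-\gamma q^{-r})mn,\\
\sigma_0^2&:=\alpha(1-\alpha)mn, & \sigma_1^2&:=\gamma^2q^{-r}(1-q^{-r})(m+n)mn.
\end{align*}
Let $G$ denote a standard normal random variable, and $\dk$ the Kolmogorov distance.

\begin{theorem}\label{thm:be}
Let $\M$ be uniform among the $m\times n$ matrices of rank $r$ over $\F_q$, where $1\le r\le m\le n$.
With implied constants depending only on $q$, we have
\begin{align}
\dk\Big(\frac{\ct_\A(\M)-\mu}{\sigma_1},G\Big)&\ll\lambda^{-1/2} &&\text{if }\lambda\ge1,\label{equ:be1}\\
\dk\Big(\frac{\ct_\A(\M)-\alpha mn}{\sigma_0},G\Big)&\ll\lambda+(mn)^{-1/2} &&\text{if }\lambda\le1.\label{equ:be0}
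\end{align}
\end{theorem}

\begin{theorem}\label{thm:limit}
Fix $q$ and $\A$.
Let $\M$ be as in Theorem~\ref{thm:be}, along a sequence of triples $(m,n,r)$ with $m\to+\infty$.
\begin{enumerate}
\item\label{lim:i} If $\lambda\to\lambda_0\in(0,+\infty)$ and $m/n\to\kappa\in[0,1]$, then
\begin{equation*}
\frac{\ct_\A(\M)-\mu}{n}\xrightarrow{d}-\gamma(P_1-\lambda_0)-\gamma\kappa\Big(P_2-\frac{\lambda_0}{\kappa}\Big)+\sqrt{\kappa\alpha(1-\alpha)}\,G,
\end{equation*}
where $P_1,P_2,G$ are independent, and $P_1,P_2$ are Poisson with means $\lambda_0$ and $\lambda_0/\kappa$.
For $\kappa=0$ the last two terms are omitted.
\item\label{lim:ii} There are real sequences $a$ and $b>0$ such that $(\ct_\A(\M)-a)/b\xrightarrow{d}G$ if and only if $|r-\log_qm|\to+\infty$.
\end{enumerate}
\end{theorem}

Sanna's theorem is the qualitative form of~\eqref{equ:be1} for fixed $r$.
The first case of Chan and Xiong follows from~\eqref{equ:be1}, and the other two follow from~\eqref{equ:be0}; the condition $m-r\to+\infty$ is no longer needed.
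The change of normalization in~\eqref{equ:be0} matters.
If $q^r/m\to+\infty$ and $n/q^r\to+\infty$, then the variance used in~\cite{CX} is asymptotic to $\sigma_1^2$, while $(\ct_\A(\M)-\mu)/\sigma_1$ tends to $0$ in probability.

The proof of Theorem~\ref{thm:tv} runs as follows.
As in~\cite{MMO,San2}, we factor $\M=\X\Y$; the role of the zero rows of $\X$ and of the zero columns of $\Y$ is already visible in~\cite{San2}.
If the columns of $\Y$ are independent, then, given $\X$, the count has law $\nu^{*n}$ for a random law $\nu$ that is binomial on average.
We expand $\nu^{*n}$ to second order around the binomial law, in the manner of Le Cam and Roos (see~\cite{Roo}).
The main difficulty is that $\nu$ may be concentrated near an arithmetic progression, and we have to show that this has probability $O(q^{1-r})$ simultaneously for all common differences.
To do so, we split the rows of $\X$ into two blocks.
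One block provides the factor $q^{1-r}$, and the other pays for the union over the differences.
The link between characteristic functions and progressions is classical~\cite{Hal,RV}; see~\cite{BPST,KSSS} for local estimates on the related problem of edge counts in random induced subgraphs.
Finally, the rank conditions are imposed exactly, by M\"obius inversion over subspaces.

It would be interesting to know for which parameters Theorem~\ref{thm:tv} has a pointwise version, valid for every $k$ near the mean.

\section{General notation and definitions}

We write $\one[\cdot]$ for the indicator of a statement, and $\Prob$, $\E$, $\V$ for probability, expectation, and variance.
The symbol $\E_y$ denotes the average over $y$ in a finite set that is clear from the context.
The notations $A\ll B$ and $A=O(B)$ mean that $|A|\le CB$ for an absolute constant $C$, unless a dependence is indicated, and $c,c_0,c_1,\dots$ are positive absolute constants.
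For real $t$, we put $e(t):=e^{2\pi it}$ and $t_+:=\max(t,0)$, and we let $\|t\|$ be the distance from $t$ to $\mathbb{Z}$.
Note that $1-\cos2\pi t\ge8\|t\|^2$.

Laws on $\mathbb{Z}$ are identified with their mass functions, and $\V[\varphi]$ is the variance of the law $\varphi$.
For a finitely supported $f\colon\mathbb{Z}\to\mathbb{R}$, we put
\begin{equation*}
\|f\|_1:=\sum_k|f(k)|,\qquad\widehat f(\tau):=\sum_kf(k)e(k\tau),\qquad\Delta f(k):=f(k)-f(k-1).
\end{equation*}
Convolution is denoted by $*$.
The total variation distance $\dtv$ is half the $\ell^1$ distance of two laws, while $\dk$ is the uniform distance of their distribution functions.
Both are applied to laws and to random variables alike.

\section{Preliminaries on binomial approximation}\label{sec:binomial}

\subsection{Regular kernels}

Let $\Omega$ be a nonempty finite set, and let $H\colon\Omega\times\Omega\to\{0,1\}$ be a symmetric function such that $\E_xH(x,y)=p\in(0,1)$ for every $y\in\Omega$.
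Define
\begin{equation*}
\rho(y,y'):=\frac{\E_x[H(x,y)H(x,y')]-p^2}{p(1-p)}\quad\text{and}\quad\eps:=\max_y\E_{y'}|\rho(y,y')|.
\end{equation*}
Then $|\rho|\le1$ and $\E_{y'}\rho(y,y')=0$.
Let $x_1,\dots,x_m$ be independent and uniform in $\Omega$, and put
\begin{equation*}
W(y):=\sum_{i=1}^mH(x_i,y),\qquad\beta:=\Bin(m,p),\qquad s^2:=mp(1-p).
\end{equation*}
Let $\nu(k):=\E_y\one[W(y)=k]$.
Thus $\nu$ is a random law on $\{0,\dots,m\}$, its mean is always $mp$, and $\E[\nu]=\beta$.
Moreover,
\begin{equation}\label{equ:beta}
|\widehat\beta(\tau)|=\big(1-4p(1-p)\sin^2\pi\tau\big)^{m/2}\le\exp(-8s^2\|\tau\|^2).
\end{equation}
Passing from $H$ to $1-H$ preserves $\rho$ and $s$, and reflects all the laws involved.
This affects none of the statements of this section, so in the proofs we assume that $p\le1/2$.

The first lemma is a standard computation with the biased Fourier expansion (cf.~\cite[Chapter~8]{ODo}).

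\begin{lemma}\label{lem:variance}
Let $f\colon\Omega\times\mathbb{Z}\to\mathbb{R}$ and $B\sim\beta$.
Then $\V\big[\E_yf(y,W(y))\big]\le\eps\,\E_y\V[f(y,B)]$.
\end{lemma}
\begin{proof}
Put $\xi_i(y):=(H(x_i,y)-p)/\sqrt{p(1-p)}$, and expand
\begin{equation*}
f(y,W(y))=\sum_{I\subseteq\{1,\dots,m\}}a_I(y)\prod_{i\in I}\xi_i(y).
\end{equation*}
Then $v(y):=\V[f(y,B)]=\sum_{I\ne\varnothing}a_I(y)^2$, and the covariance of $f(y,W(y))$ and $f(y',W(y'))$ is
\begin{equation*}
\sum_{I\neq\varnothing}a_I(y)a_I(y')\rho(y,y')^{|I|}\le|\rho(y,y')|\,\frac{v(y)+v(y')}2.
\end{equation*}
It remains to average over $y$ and $y'$.
\end{proof}

Let $\mathcal{P}$ be the set of laws on $\{0,\dots,m\}$ with mean $mp$.
For $\varphi\in\mathcal{P}$, define
\begin{equation}\label{equ:g}
g_\varphi(k-1):=\sum_j(\varphi-\beta)(j)\,(k-j)_+=\sum_j(\varphi-\beta)(j)\,(j-k)_+.
\end{equation}
The two sums agree because $\varphi$ and $\beta$ have the same mass and mean.
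Hence $g_\varphi$ is finitely supported, and
\begin{equation}\label{equ:g-props}
\varphi-\beta=\Delta^2g_\varphi,\qquad\V[\varphi]-s^2=2\sum_kg_\varphi(k).
\end{equation}
Put $\zeta(\varphi):=\|g_\varphi\|_1/s^2$, which is a normalized version of Zolotarev's metric of order two.

\begin{lemma}\label{lem:zeta}
We have $\E[\zeta(\nu)^2]\ll\eps$.
In particular, $\Prob\big[\V[\nu]>3s^2\big]\ll\eps$.
\end{lemma}
\begin{proof}
Let $B\sim\beta$ and $w_k^2:=\min\big(\E[(B-k)_+^2],\E[(k-B)_+^2]\big)$, with $w_k\ge0$.
Since $g_\nu(k-1)$ has mean zero, Lemma~\ref{lem:variance} and~\eqref{equ:g} give $\E[g_\nu(k-1)^2]\le\eps w_k^2$.
By Minkowski's inequality, it suffices to show that $\sum_kw_k\ll s^2$.

If $s\ge1$, then $\E[(B-mp)^6]\ll s^6$.
Therefore $w_k\ll\min(s,s^3|k-mp|^{-2})$, which is enough.
If $s<1$, then $mp\le2s^2<2$.
We have $w_k=0$ for $k\le0$, while for $k\ge1$
\begin{equation*}
w_k^2\le\sum_{j>k}(j-k)^2\frac{(mp)^j}{j!}\ll\frac{(mp)^{k+1}}{(k+1)!}.
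\end{equation*}
Thus $\sum_kw_k\ll mp\ll s^2$.
The second claim follows from~\eqref{equ:g-props} and Markov's inequality.
\end{proof}

\subsection{Concentration near progressions}

For real $\tau$, define
\begin{equation*}
d(\tau):=\min_{\theta\in\mathbb{R}}\big(\E_y\|\tau W(y)-\theta\|^2\big)^{1/2}.
\end{equation*}
We have
\begin{equation}\label{equ:d}
|\widehat\nu(\tau)|=\max_\theta\E_y\cos2\pi(\tau W(y)-\theta)\le1-8d(\tau)^2.
\end{equation}
The next lemma is the heart of the paper.

\begin{lemma}\label{lem:key}
There is an absolute constant $s_0\ge1$ such that, if $s\ge s_0$, then
\begin{equation*}
\Prob\big[d(\tau)\le s^{-3/4}\text{ for some }\tau\in[1/s,1/2]\big]\ll\eps.
\end{equation*}
\end{lemma}
\begin{proof}
We may assume that $\eps$ is smaller than a suitable absolute constant, since otherwise the claim is trivial.
Put $\delta:=s^{-3/4}$.
We treat two ranges $I$ of $\tau$, each with its own parameters:
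\begin{equation*}
\begin{array}{llll}
\text{(a)}&I:=[\delta,1/2],&u_0:=1000,&\eta:=\delta;\\[2pt]
\text{(b)}&I:=[1/s,\delta],&u_0:=1000\,s^{1/4},&\eta:=s^{-1/2}.
\end{array}
\end{equation*}
Let $L$ be the least integer such that $u:=\sqrt{Lp(1-p)}\ge u_0$.
Then $u\le2u_0$, and $u\tau\ge1000\delta$ for $\tau\in I$.
Taking $s_0$ large, we also have $L\le m/2$ and $\delta\le1/1000$.
Write $W=W'+W''$, where $W'$ involves $x_1,\dots,x_L$ and $W''$ involves $x'':=(x_{L+1},\dots,x_m)$.
Let $\nu'$ be the law of $W'(y)$ for uniform $y$; its mean is $Lp$.

By Lemma~\ref{lem:zeta}, applied with $m$ and with $L$ points, we have $\V[\nu]\le3s^2$ and $\V[\nu']\le3u^2$ outside an event of probability $O(\eps)$.
The first inequality gives $|d(\tau)-d(\tau')|\le2s|\tau-\tau'|$.
So, if $d\le\delta$ at a point of $I$, then $d\le3\delta$ on a subinterval of $I$ of length $\delta/s$.
Let $E_\tau$ be the event that $d(\tau)\le3\delta$ and $\V[\nu']\le3u^2$.
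By Markov's inequality, it suffices to prove that
\begin{equation}\label{equ:goal}
\frac s\delta\int_I\Prob[E_\tau]\,\mathrm{d}\tau\ll\eps.
\end{equation}
Fix $\tau\in I$.
If $d(\tau)\le3\delta$, then there is $\theta$ such that
\begin{equation}\label{equ:most}
\|\tau W(y)-\theta\|\le9\delta\quad\text{for at least $8/9$ of the elements }y\in\Omega.
\end{equation}

\emph{Step 1: for every value of $x''$, we have $\Prob[d(\tau)\le3\delta\mid x'']\ll\eps$.}
In this step $x''$ is fixed.
Put $h:=\lceil1/(u\tau)\rceil$, so that $h\delta\le1/500$.
If $h=1$, then $1/u\le\tau\le1/2$; otherwise $1/u\le h\tau\le2/u\le1/2$.
Hence $\|h\tau\|\ge1/u$, and~\eqref{equ:beta} with $L$ in place of $m$ gives $|\E[e(h\tau W(y))]|\le e^{-8}$ for each $y$.
On the other hand, $\cos2\pi h(\tau W(y)-\theta)\ge0.9$ whenever $\|\tau W(y)-\theta\|\le10\delta$.
The latter event therefore has probability at most $(1+e^{-8})/1.9<2/3$, for all $y$ and $\theta$.

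Let $F_\theta:=\E_y\one[\|\tau W(y)-\theta\|\le10\delta]$.
We have just seen that $\E[F_\theta]\le2/3$, and Lemma~\ref{lem:variance} applied to $x_1,\dots,x_L$ gives $\V[F_\theta]\le\eps\,\E[F_\theta]$.
By Chebyshev's inequality, $\Prob[F_\theta\ge8/9]\ll\eps\,\E[F_\theta]$.
Now let $\theta$ run over $\lceil1/\delta\rceil$ equally spaced points of $\mathbb{R}/\mathbb{Z}$.
By~\eqref{equ:most}, if $d(\tau)\le3\delta$, then $F_\theta\ge8/9$ at one of these points.
Since $\sum_\theta F_\theta\ll1$, the claim follows.

\emph{Step 2: the event $E_\tau$ constrains $x''$.}
Suppose that $E_\tau$ occurs.
Then $|W'(y)-Lp|\le6u$ for at least $11/12$ of the $y$.
By~\eqref{equ:most}, for at least $3/4$ of the $y$, the point $\tau W''(y)$ is within $9\delta$, modulo $1$, of the set
\begin{equation*}
\{\theta-\tau j:j\in\mathbb{Z},\ |j-Lp|\le6u\}.
\end{equation*}
In case (a) this set has $O(1)$ elements.
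In case (b) it lies in an interval of length $12u\tau\ll\eta$.
In both cases its $9\delta$-neighborhood is covered by $O(1)$ arcs of length $\eta$.
Hence some arc of length $\eta$ contains $\tau W''(y)$ for a proportion at least $c_1$ of the $y$.
Call $x''$ \emph{concentrated} if it has this last property.
By Step~1,
\begin{equation}\label{equ:product}
\Prob[E_\tau]\ll\eps\,\Prob[x''\text{ is concentrated}].
\end{equation}

\emph{Step 3: the probability that $x''$ is concentrated.}
Given $(y_0,y_1,y_2,y_3)\in\Omega^4$, let $\pi_\varnothing$ be the proportion of $x\in\Omega$ such that $H(x,y_l)=0$ for all $l$.
For $j=1,2,3$, let $\pi_j$ be the proportion of $x$ such that $H(x,y_l)=\one[l=j]$ for all $l$.
For a uniform quadruple, $\pi_j$ has mean $p(1-p)^3$, and the ratio of its second moment to the square of its mean is
\begin{equation*}
\E_{x,x'}\Big(1+\frac{1-p}p\rho(x,x')\Big)\Big(1+\frac p{1-p}\rho(x,x')\Big)^3=1+O(\eps).
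\end{equation*}
Indeed, the terms linear in $\rho$ average to zero, and the higher terms have bounded coefficients because $p\le1/2$.
The same holds for $\pi_\varnothing$, whose mean is $(1-p)^4$.
Call a quadruple \emph{typical} if $\pi_\varnothing\ge1/32$ and $\pi_1,\pi_2,\pi_3\ge p/16$.
By Chebyshev's inequality, the proportion of atypical quadruples is $O(\eps)$, and so we may assume that it is at most $c_1^4/2$.

If $x''$ is concentrated, then a proportion at least $c_1^4$ of all quadruples satisfies
\begin{equation}\label{equ:quad}
\big\|\tau\big(W''(y_j)-W''(y_0)\big)\big\|\le\eta\qquad(j=1,2,3).
\end{equation}
Consequently, $\Prob[x''\text{ is concentrated}]$ is at most $2c_1^{-4}$ times the largest probability of~\eqref{equ:quad} for a typical quadruple.
Fix such a quadruple, and for $t\in\mathbb{R}^3$ put
\begin{equation*}
\psi(t):=\E_x\,e\Big(\sum_{j=1}^3t_j\big(H(x,y_j)-H(x,y_0)\big)\Big).
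\end{equation*}
Then $1-|\psi(t)|^2\ge2\sum_j\pi_\varnothing\pi_j(1-\cos2\pi t_j)$, so that $|\psi(t)|^{m-L}\le\exp(-cs^2\sum_j\|t_j\|^2)$.
With $N:=\lfloor1/(2\eta)\rfloor$, the Fej\'er kernel $\sum_{|h|<N}(1-|h|/N)e(hz)$ is nonnegative, and it is at least $4N/\pi^2$ for $\|z\|\le\eta$.
Majorizing each condition in~\eqref{equ:quad} by means of this kernel, we obtain
\begin{equation}\label{equ:F}
\Prob[x''\text{ is concentrated}]\ll F(\tau)^3,\qquad F(\tau):=\eta\sum_{|h|\le1/(2\eta)}\exp(-cs^2\|h\tau\|^2).
\end{equation}

\emph{Step 4: integration.}
By~\eqref{equ:product} and~\eqref{equ:F}, the bound~\eqref{equ:goal} follows once we show that $\int_IF^3\ll\delta/s$.
In case (b), every $h$ in~\eqref{equ:F} satisfies $\|h\tau\|=|h|\tau\ge|h|/s$.
Hence $F\ll\eta$, and $\int_IF^3\ll\delta s^{-3/2}$.

In case (a), Dirichlet's theorem gives $\tau=a/b+\omega$, with coprime integers $0\le a\le b$ such that $1\le b\le1/\delta$ and $|\omega|\le\delta/b$.
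For $|h|\le1/(2\delta)$ we have $|h\omega|\le1/(2b)$.
If $b\nmid h$, then $\|h\tau\|\ge\|ha/b\|/2$.
Each residue class modulo $b$ contains $O(1/(b\delta))$ values of $h$, so these terms contribute to $F(\tau)$ an amount
\begin{equation*}
\ll\frac1b\sum_{j\ge1}\exp\Big(-\frac{cs^2j^2}{4b^2}\Big)\ll\frac1s\le\delta.
\end{equation*}
If $b\mid h$, then $\|h\tau\|=|h\omega|$.
These terms contribute $O(1/b)$, and also $O(\delta+\delta/(sb|\omega|))$.
Therefore $F(\tau)\ll\delta+b^{-1}\min(1,\delta/(s|\omega|))$.
Summing over the fractions $a/b$, we get
\begin{equation*}
\int_IF(\tau)^3\,\mathrm{d}\tau\ll\delta^3+\sum_{b\ge1}\frac{b+1}{b^3}\cdot\frac\delta s\ll\frac\delta s,
\end{equation*}
since $\delta^2\le1/s$.
\end{proof}

\subsection{Convolution powers}

Given $c_0\in(0,1]$, call $\varphi\in\mathcal{P}$ \emph{smooth} if $\V[\varphi]\le3s^2$ and
\begin{equation*}
|\widehat\varphi(\tau)|\le\exp\big(-c_0\min(s^2\tau^2,m^{-3/4})\big)\qquad\text{for }|\tau|\le1/2.
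\end{equation*}
By~\eqref{equ:beta}, the law $\beta$ is smooth.

\begin{lemma}\label{lem:smooth}
For a suitable absolute constant $c_0$, we have $\Prob[\nu\text{ is not smooth}]\ll\eps$.
\end{lemma}
\begin{proof}
Let $|\tau|\le1/2$.
If $s|\tau|\le s_0$, then~\eqref{equ:beta} gives $|\widehat\beta(\tau)|\le1-c_2s^2\tau^2$, while~\eqref{equ:g-props} gives $|\widehat\nu(\tau)-\widehat\beta(\tau)|\le4\pi^2s^2\tau^2\zeta(\nu)$.
By Lemma~\ref{lem:zeta}, outside an event of probability $O(\eps)$ we have $\V[\nu]\le3s^2$, and $|\widehat\nu(\tau)|\le1-c_2s^2\tau^2/2$ for all these $\tau$.
If $s|\tau|>s_0$, then $s\ge s_0$ and $|\tau|\ge1/s$.
By Lemma~\ref{lem:key} and~\eqref{equ:d}, outside an event of probability $O(\eps)$ all such $\tau$ satisfy $|\widehat\nu(\tau)|\le1-8s^{-3/2}\le1-8m^{-3/4}$.
\end{proof}

From now on, $c_0$ is the constant of Lemma~\ref{lem:smooth}.

\begin{lemma}\label{lem:differences}
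Let $n\ge m$ and $\ell\in\{2,4\}$.
If $f$ is a convolution of $k$ smooth laws, where $n-2\le k\le n$, then $\|\Delta^\ell f\|_1\ll(s^2n)^{-\ell/2}$.
\end{lemma}
\begin{proof}
Put $\sigma:=s\sqrt n\le n/2$.
Since $\|\Delta^\ell f\|_1\le2^\ell$, we may assume that $\sigma>4$, so that $k-1\ge n/2$.
As $nm^{-3/4}\ge\sigma^{1/4}$, a product of at least $n/2$ Fourier transforms of smooth laws is $O((1+\sigma|\tau|)^{-10})$ for $|\tau|\le1/2$.
Moreover, for smooth $\varphi$, the derivative of $e(-mp\tau)\widehat\varphi(\tau)$ is $O(s^2|\tau|)$.
Hence, with $a:=kmp$, the function $\Gamma(\tau):=e(-a\tau)(1-e(\tau))^\ell\widehat f(\tau)$ satisfies
\begin{equation*}
\Gamma(\tau)\ll\frac{|\tau|^\ell}{(1+\sigma|\tau|)^{10}},\qquad\Gamma'(\tau)\ll\frac{|\tau|^{\ell-1}+\sigma^2|\tau|^{\ell+1}}{(1+\sigma|\tau|)^{10}}.
\end{equation*}
By Parseval's identity,
\begin{equation*}
\sum_j\Big(1+\frac{(j-a)^2}{\sigma^2}\Big)|\Delta^\ell f(j)|^2\le\int_{-1/2}^{1/2}\big(|\Gamma|^2+\sigma^{-2}|\Gamma'|^2\big)\ll\sigma^{-2\ell-1}.
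\end{equation*}
Since $\sum_j(1+(j-a)^2/\sigma^2)^{-1}\ll\sigma$, the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:expansion}
Let $n\ge m$.
For every $\varphi\in\mathcal{P}$, we have
\begin{equation}\label{equ:linear}
\big\|n(\varphi-\beta)*\beta^{*(n-1)}\big\|_1\ll\zeta(\varphi).
\end{equation}
Furthermore,
\begin{equation}\label{equ:remainder}
\E\big\|\nu^{*n}-\beta^{*n}-n(\nu-\beta)*\beta^{*(n-1)}\big\|_1\ll\eps.
\end{equation}
\end{lemma}
\begin{proof}
We have $(\varphi-\beta)*\beta^{*(n-1)}=g_\varphi*\Delta^2\beta^{*(n-1)}$, so~\eqref{equ:linear} follows from Lemma~\ref{lem:differences}.
The function inside the norm in~\eqref{equ:remainder} is equal to
\begin{equation*}
(\nu-\beta)^{*2}*\sum_{j=0}^{n-2}(j+1)\,\beta^{*j}*\nu^{*(n-2-j)}=g_\nu*g_\nu*\sum_{j=0}^{n-2}(j+1)\,\Delta^4\big(\beta^{*j}*\nu^{*(n-2-j)}\big).
\end{equation*}
If $\nu$ is smooth, then its norm is $O(\zeta(\nu)^2)$ by Lemma~\ref{lem:differences}.
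In any case, its norm is $O(1+\zeta(\nu))=O(1+\zeta(\nu)^2)$ by~\eqref{equ:linear}.
So the expectation is $O\big(\E[\zeta(\nu)^2]+\Prob[\nu\text{ is not smooth}]\big)$, and Lemmas~\ref{lem:zeta} and~\ref{lem:smooth} apply.
\end{proof}

\section{Further preliminaries}

The following fact underlies~\cite{CX,MMO,San2} as well.

\begin{lemma}\label{lem:factor}
Let $\X$ and $\Y$ be independent and uniform among the $m\times r$ and the $r\times n$ matrices of rank $r$, respectively.
Then $\X\Y$ is uniform among the $m\times n$ matrices of rank $r$.
Its zero rows are in the same positions as those of $\X$, and its zero columns are in the same positions as those of $\Y$.
\end{lemma}
\begin{proof}
Factorizations of a rank-$r$ matrix correspond to the ordered bases of its column space, whose number depends only on $q$ and $r$.
The second claim holds because the rows of $\Y$, and the columns of $\X$, are linearly independent.
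\end{proof}

In the next lemma, $\U$ runs over the subspaces of $\F_q^r$.
We have either $\Lambda(\U):=\U$ for all $\U$, or $\Lambda(\U):=\U\setminus\{0\}$ for all $\U$; in the second case $\U=\{0\}$ is omitted.

\begin{lemma}\label{lem:mobius}
Let $t\ge r$, and let $P_\U$ be the uniform law on $\Lambda(\U)^t$.
A uniform tuple in $\Lambda(\F_q^r)^t$ spans $\F_q^r$ with probability at least $1/4$.
Conditioned on this event, its law is $\sum_\U c_\U P_\U$, where the real coefficients satisfy
\begin{equation*}
\sum_\U c_\U=1,\qquad|c_{\F_q^r}|\le4,\qquad\sum_{\U\ne\F_q^r}\frac{|c_\U|}{|\U|}\ll q^{-t}.
\end{equation*}
\end{lemma}
\begin{proof}
Considering the first $r$ vectors, we see that the probability $P$ of spanning is at least $\prod_{j\ge1}(1-q^{-j})>1/4$.
Let $k=k(\U)$ be the codimension of $\U$.
By the formula for the M\"obius function of the lattice of subspaces~\cite[Example~3.10.2]{Sta}, the sum of $(-1)^kq^{k(k-1)/2}$ over the $\U$ containing a given tuple is $1$ if the tuple spans $\F_q^r$, and $0$ otherwise.
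So we can take
\begin{equation*}
c_\U:=\frac{(-1)^kq^{k(k-1)/2}}P\left(\frac{|\Lambda(\U)|}{|\Lambda(\F_q^r)|}\right)^t,
\end{equation*}
and comparing total masses gives $\sum_\U c_\U=1$.
The ratio in parentheses is at most $q^{-k}$, and there are at most $4q^{k(r-k)}$ subspaces of codimension $k$.
For $k\ge1$, their contribution to $\sum|c_\U|/|\U|$ is thus at most
\begin{equation*}
16\,q^{-k(t-r)-k(k-1)/2-r}\le16\,q^{-t-k(k-1)/2}.
\end{equation*}
Summing over $k$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:standard}
Let $t\ge1$ be an integer, $p\in(0,1)$, $p'\in[0,1]$, and $b\in\mathbb{R}$.
Then:
\begin{enumerate}
\item\label{st:i} $\dtv(\Bin(t,p'),\Bin(t,p))\le|p'-p|\min\big(t,\sqrt{t/(p(1-p))}\big)$;
\item\label{st:ii} $\dk\big(\Bin(t,p),tp+\sqrt{tp(1-p)}\,G\big)\ll(tp(1-p))^{-1/2}$;
\item\label{st:iii} $\dk(bG,G)\ll|b-1|$.
\end{enumerate}
\end{lemma}
\begin{proof}
In~\ref{st:i}, the first bound follows by coupling the trials.
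The second follows from Pinsker's inequality, since the relative entropy per trial is at most $(p'-p)^2/(p(1-p))$.
Part~\ref{st:ii} is the Berry--Esseen theorem~\cite[Section~XVI.5]{Fel}.
Part~\ref{st:iii} is trivial for $|b-1|\ge1/2$, and otherwise it follows from the mean value theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:tv}}

Replacing $\A$ by its complement turns $\ct_\A(\M)$, $T$, and $\mu$ into their differences from $mn$.
It also turns $p_r$, $\alpha$, and $\gamma$ into $1-p_r$, $1-\alpha$, and $-\gamma$.
Hence, in the proofs of all three theorems, we may and do assume that $0\notin\A$.
Then $\gamma=\alpha$ and
\begin{equation}\label{equ:p}
p_r=\frac\alpha{1-q^{-r}},\qquad\text{so that}\qquad\frac{p_r}{1-p_r}\le q\quad\text{if }r\ge2.
\end{equation}
For a subspace $\U\subseteq\F_q^r$ of dimension $d\ge1$, let $a_\U:=(q^{r-d}-1)/(q^r-1)$ be the proportion of nonzero vectors that are orthogonal to $\U$.
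We have
\begin{equation}\label{equ:a}
a_\U\le\frac1{|\U|}\le\frac12\quad\text{and}\quad(1-a_\U)p_d=p_r.
\end{equation}
We shall also use the fact that $tq^{-t}$ is nonincreasing on the positive integers.

First, we impose the rank condition on one factor only.

\begin{lemma}\label{lem:one-sided}
Let $\X$ be uniform among the $m\times r$ matrices of rank $r$ with no zero row.
Independently, let $\Y$ have $n\ge m$ independent columns, each uniform in $\F_q^r\setminus\{0\}$.
Then
\begin{equation*}
\dtv\big(\ct_\A(\X\Y),\Bin(mn,p_r)\big)\ll q^{1-r}+mq^{1-m}.
\end{equation*}
\end{lemma}
\begin{proof}
The claim is trivial for $r=1$, so let $r\ge2$.
We apply Section~\ref{sec:binomial} with $\Omega:=\F_q^r\setminus\{0\}$, $H(x,y):=\one[x\cdot y\in\A]$, and $p=p_r$.
If $y$ and $y'$ are linearly independent, then $\E_x[H(x,y)H(x,y')]=\alpha p$.
By~\eqref{equ:p}, we get $|\rho(y,y')|=q^{-r}p/(1-p)\le q^{1-r}$.
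The multiples of $y$ form a proportion at most $q^{1-r}$ of $\Omega$, and so $\eps\le2q^{1-r}$.

Let $E$ be the event that $x_1,\dots,x_m$ span $\F_q^r$, and put $\bar\nu:=\E[\nu\mid E]\in\mathcal{P}$.
The law of $\ct_\A(\X\Y)$ is $\E[\nu^{*n}\mid E]$.
Since $\Prob[E]\ge1/4$, Lemma~\ref{lem:expansion} yields
\begin{equation}\label{equ:one-sided}
\big\|\E[\nu^{*n}\mid E]-\beta^{*n}\big\|_1\ll\eps+\zeta(\bar\nu).
\end{equation}

By Lemma~\ref{lem:mobius} with $t=m$, we have $\bar\nu=\sum_\U c_\U\nu_\U$, where $\nu_\U$ is the law of $W(y)$ when the $x_i$ are uniform in $\U\setminus\{0\}$ and $y$ is uniform in $\Omega$.
Thus $\nu_\U$ is the mixed binomial law $\Bin(m,\Theta)$, where $\Theta=0$ with probability $a_\U$, and $\Theta=p_{\dim\U}$ otherwise.
By~\eqref{equ:a}, we have $\E[\Theta]=p$ and $\V[\Theta]=p^2a_\U/(1-a_\U)$.
The expectation of a convex function of $\Bin(m,z)$ is convex in $z$, so Jensen's inequality and~\eqref{equ:g} give $g_{\nu_\U}\ge0$.
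Therefore, by~\eqref{equ:g-props}, \eqref{equ:p}, and~\eqref{equ:a},
\begin{equation*}
\zeta(\nu_\U)=\frac{\V[\nu_\U]-s^2}{2s^2}=\frac{m(m-1)\V[\Theta]}{2s^2}\le\frac{mq}{|\U|}.
\end{equation*}
Moreover, $\nu_\U=\beta$ for $\U=\F_q^r$.
Hence $\zeta(\bar\nu)\le\sum_{\U\neq\F_q^r}|c_\U|\,\zeta(\nu_\U)\ll mq^{1-m}$, and the claim follows from~\eqref{equ:one-sided}.
\end{proof}

Let us prove part~\ref{tv:i} of the theorem.
We may assume that $r\ge2$.
By Lemma~\ref{lem:factor}, we can take $\M=\X\Y$, where $\X$ is as in Lemma~\ref{lem:one-sided} and $\Y$ consists of $n$ uniform nonzero columns conditioned to span $\F_q^r$.
By Lemma~\ref{lem:mobius} with $t=n$, the law of $\ct_\A(\M)$ is $\sum_\U c_\U\mathcal{L}_\U$.
Here $\mathcal{L}_\U$ is the law of the count when the columns of $\Y$ are instead independent and uniform in $\U\setminus\{0\}$.
The term $\U=\F_q^r$ is covered by Lemma~\ref{lem:one-sided}.

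Let $\U$ have dimension $d$, with $1\le d<r$.
The law of $\X$ is invariant under right multiplication by $\mathrm{GL}_r(\F_q)$.
So we may suppose that $\U$ is spanned by the first $d$ coordinate vectors, and then only the matrix $\X'$ of the first $d$ columns of $\X$ matters.
By the same invariance, each row of $\X$ is uniform among the nonzero vectors.
Hence $\X'$ has a zero row with probability at most $ma_\U\le m/|\U|$.
Conditioned on having none, $\X'$ is uniform among the $m\times d$ matrices of rank $d$ with no zero row, because all of these have the same number of completions to a matrix of rank $r$.
Lemma~\ref{lem:one-sided}, with $d$ in place of $r$, gives
\begin{equation*}
\dtv\big(\mathcal{L}_\U,\Bin(mn,p_d)\big)\ll\frac m{|\U|}+\frac q{|\U|}+mq^{1-m}\ll\frac{nq}{|\U|}.
\end{equation*}
By~\eqref{equ:a} we have $|p_d-p_r|\le2p_r/|\U|$.
So Lemma~\ref{lem:standard}\ref{st:i} and~\eqref{equ:p} allow us to replace $p_d$ by $p_r$ at a cost of $O(\sqrt{mnq}/|\U|)=O(nq/|\U|)$.
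Since $\sum_\U c_\U=1$, we conclude that
\begin{equation*}
\dtv\big(\ct_\A(\M),\Bin(mn,p_r)\big)\ll q^{1-r}+mq^{1-m}+nq\sum_{\U\neq\F_q^r}\frac{|c_\U|}{|\U|}.
\end{equation*}
The last term is $O(nq^{1-n})=O(mq^{1-m})$, and part~\ref{tv:i} follows.

Hereafter, let $\M$ be uniform among all $m\times n$ matrices of rank $r$, and let $R^*$ and $S^*$ be the numbers of its nonzero rows and columns.

\begin{lemma}\label{lem:RS}
The variables $R^*$ and $S^*$ are independent, and
\begin{gather}
\dtv\big((R^*,S^*),(R,S)\big)\ll mq^{-m},\label{equ:RS1}\\
\E\big[R^*q^{1-R^*}+S^*q^{1-S^*}\big]\ll q^{1-r}+mq^{1-m}.\label{equ:RS2}
\end{gather}
\end{lemma}
\begin{proof}
Independence follows from Lemma~\ref{lem:factor}.
It suffices to treat $R^*$, because the same argument gives the bounds for $S^*$ with $n$ in place of $m$.
The variable $R^*$ counts the nonzero vectors among $m$ uniform vectors of $\F_q^r$ conditioned to span.
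By Lemma~\ref{lem:mobius}, its law is $\sum_\U c_\U\Bin(m,1-1/|\U|)$.
Lemma~\ref{lem:standard}\ref{st:i} then gives $\dtv(R^*,R)\le m\sum_{\U\neq\F_q^r}|c_\U|/|\U|\ll mq^{-m}$.

Next, $R^*\ge r$, and $\Prob[R^*=j]\le4\,\Prob[R=j]$ for every $j$.
If $m\le4r$, then
\begin{equation*}
\E[R^*q^{1-R^*}]\le4mq\,\E[q^{-R}]\le4mq^{1-m}(1+q^{1-r})^{4r}\ll mq^{1-m}.
\end{equation*}
If $m>4r$, then $\Prob[R<2r]\le\Prob[m-R>m/2]\le2q^{-r}$.
Therefore
\begin{equation*}
\E[R^*q^{1-R^*}]\le2rq^{1-2r}+8q^{-r}\cdot rq^{1-r}\ll q^{1-r}.\qedhere
\end{equation*}
\end{proof}

Given the positions of the zero rows and columns of $\M$, the remaining $R^*\times S^*$ submatrix is uniform among the rank-$r$ matrices with no zero row or column.
We apply part~\ref{tv:i} to it, or to its transpose, and we average using~\eqref{equ:RS2}.
This shows that the law of $\ct_\A(\M)$ is within $O(q^{1-r}+mq^{1-m})$ of the mixture $\Bin(R^*S^*,p_r)$.
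By~\eqref{equ:RS1}, we can replace $(R^*,S^*)$ with $(R,S)$.
This proves part~\ref{tv:ii}, and with it Theorem~\ref{thm:tv}.

\begin{remark}\label{rmk:tv}
Neither term in Theorem~\ref{thm:tv}\ref{tv:i} can be improved.
Take $\A=\{0\}$ and $r\ge2$, and put $N:=(q^r-1)/(q-1)\asymp q^{r-1}$.
Then $\rho=1$ on proportional pairs, and $\rho=-1/(N-1)$ on the others.
Fix $m$ and let $n\to+\infty$.
Given $\X$, the variable $(\ct_\A(\M)-mnp_r)/(s\sqrt n)$ is asymptotically normal with variance $v:=\V[\nu]/s^2$.
Testing against the cosine shows that the lower limit of the distance in~\ref{tv:i} is at least $\frac12|\E[e^{-v/2}]-e^{-1/2}|$.
If $m=r$, then $v=1-(m-1)/(N-1)$, and this lower bound is $\gg mq^{1-m}$.
If instead $m\to+\infty$, then the multivariate central limit theorem shows that $(N-1)v$ tends to a chi-squared law with $N-1$ degrees of freedom.
Hence the lower bound tends to
\begin{equation*}
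\frac12\Big(\Big(1+\frac1{N-1}\Big)^{-(N-1)/2}-e^{-1/2}\Big)\gg q^{1-r}.
\end{equation*}

The first term is also needed in~\ref{tv:ii}, at least for $q=2$.
For $\A=\{1\}$, the parity of $\ct_\A(\X\Y)$ is the dot product of the sum of the rows of $\X$ and the sum of the columns of $\Y$.
Thus, for fixed $r\ge2$ and $m\to+\infty$, we have $\E[(-1)^{\ct_\A(\M)}]\to2^{-r}$, whereas $\E[(-1)^T]\to0$.
\end{remark}

\section{Proof of Theorem~\ref{thm:be}}

In this section the implied constants may depend on $q$.
Recall that $0\notin\A$, and write $p:=p_r$.
Put $\bar m:=m(1-q^{-r})$, $\bar n:=n(1-q^{-r})$, $a^2:=\V[R]$, and $b^2:=\V[S]$, with $a,b>0$.
From~\eqref{equ:p} we get
\begin{equation}\label{equ:moments}
p\bar m\bar n=\mu\quad\text{and}\quad p^2(\bar n^2a^2+\bar m^2b^2)=\sigma_1^2.
\end{equation}

Suppose first that $\lambda\ge1$, and put $w:=\lambda^{-1/2}$.
Note that $b\ge a\gg1/w$.
Let $G_1$ and $G_2$ be independent standard normal variables.
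We replace $R$ by $\bar m+aG_1$, and then $S$ by $\bar n+bG_2$, each time conditioning on the other factor.
By Lemma~\ref{lem:standard}\ref{st:ii}, the product $RS$ is within Kolmogorov distance $O(w)$ of
\begin{equation*}
\bar m\bar n+\bar mbG_2+\bar na\Big(1+\frac{bG_2}{\bar n}\Big)G_1.
\end{equation*}
By conditioning on $G_2$ and using Lemma~\ref{lem:standard}\ref{st:iii}, we can drop the factor in parentheses at a cost of $O(b/\bar n)=O(n^{-1/2})=O(w)$.
Since also $mq^{-m}\ll w$, it follows from~\eqref{equ:RS1} and~\eqref{equ:moments} that
\begin{equation}\label{equ:Z}
\dk(Z,G)\ll w,\qquad\text{where }Z:=(pR^*S^*-\mu)/\sigma_1.
\end{equation}

Put $D:=\ct_\A(\M)-pR^*S^*$.
If the $x_i$ and $y_j$ are independent uniform nonzero vectors, then the variables $\one[x_i\cdot y_j\in\A]$ are pairwise independent with mean $p$.
Both families span $\F_q^r$ with probability at least $1/16$, as long as each has at least $r$ members.
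Hence Lemma~\ref{lem:factor} gives
\begin{equation}\label{equ:D}
\E[D^2\mid R^*,S^*]\le4mn\ll w^2\sigma_1^2.
\end{equation}
For every real $t$, Chebyshev's inequality, \eqref{equ:D}, and~\eqref{equ:Z} now yield
\begin{align*}
\big|\Prob[Z+D/\sigma_1\le t]-\Prob[Z\le t]\big|&\le\Prob\big[|D|/\sigma_1\ge|Z-t|\big]\ll\E\min\Big(1,\frac{w^2}{(Z-t)^2}\Big)\\
&\ll\sum_{j\ge0}4^{-j}\,\Prob\big[|Z-t|\le2^jw\big]\ll w.
\end{align*}
This proves~\eqref{equ:be1}.

Suppose now that $\lambda\le1$.
If $r=1$, then $\lambda\ge1/q$ and the claim is trivial.
So let $r\ge2$, which ensures that $p(1-p)\gg1$.
The error in Theorem~\ref{thm:tv}\ref{tv:ii} is $O(\lambda)$, and $\Prob[R<m]\le\lambda$.
Thus it suffices to consider a variable $T'$ whose law, given $S$, is $\Bin(mS,p)$.
Its conditional variance is $\sigma_0^2\big(1+O(1-S/n+q^{-r})\big)$.
Put $U:=(pmS-\alpha mn)/\sigma_0$, and let $\Phi$ be the distribution function of $G$.
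Parts~\ref{st:ii} and~\ref{st:iii} of Lemma~\ref{lem:standard} give
\begin{equation*}
\Prob\big[T'\le\alpha mn+t\sigma_0\mid S\big]=\Phi(t-U)+O\big((mn)^{-1/2}+1-S/n+q^{-r}\big)
\end{equation*}
for $S\ge n/2$, and this estimate is trivial for $S<n/2$.
We have $\E[1-S/n]=q^{-r}\le\lambda$.
Furthermore, $\E[U]=0$ by~\eqref{equ:p}, and $\E[U^2]\ll\lambda$.
Hence $\E[\Phi(t-U)]=\Phi(t)+O(\lambda)$ by Taylor's formula.
This proves~\eqref{equ:be0}.

\begin{remark}
The dependence on $\lambda$ in Theorem~\ref{thm:be} is optimal.
Fix $m$ and $r$, and let $n\to+\infty$.
By~\eqref{equ:D}, we have $\ct_\A(\M)/n-\alpha R^*\to0$ in probability.
If $\lambda\ge1$, then $\E[(R^*-\bar m)^2]\le4\lambda$, so $R^*$ has an atom of mass $\gg\lambda^{-1/2}$.
If $\lambda\le1$ and $r<m$, then $\Prob[R^*=m-1]\gg\lambda$, and on this event $(\ct_\A(\M)-\alpha mn)/\sigma_0$ tends to $-\infty$ in probability.
\end{remark}

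\section{Proof of Theorem~\ref{thm:limit}}

Under the hypotheses of~\ref{lim:i} we have $r\to+\infty$.
Hence $p_r\to\alpha=\gamma$, and Theorem~\ref{thm:tv}\ref{tv:ii} allows us to replace $\ct_\A(\M)$ by $T$.
By~\eqref{equ:p} and~\eqref{equ:moments},
\begin{equation}\label{equ:decomposition}
\frac{T-\mu}n=\alpha(R-\bar m)+\alpha\frac mn(S-\bar n)+\frac{T-p_rRS}n+\frac{p_r(R-\bar m)(S-\bar n)}n.
\end{equation}
The last term has second moment at most $q^{-2r}$, so it is negligible.
Since $m-R\sim\Bin(m,q^{-r})$, the first term converges in distribution to $-\gamma(P_1-\lambda_0)$.

If $\kappa=0$, then the second and third terms of~\eqref{equ:decomposition} have second moments at most $\lambda m/n$ and $m/n$, and so they are negligible too.
If $\kappa>0$, then $n-S\xrightarrow{d}P_2$, independently of $R$.
Moreover, $RS/n^2\to\kappa$ in probability.
By Lemma~\ref{lem:standard}\ref{st:ii}, the conditional law of the third term given $(R,S)$ converges, in probability, to the centered normal law of variance $\kappa\alpha(1-\alpha)$.
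Hence the first three terms converge jointly to independent limits, and~\ref{lim:i} follows.

For~\ref{lim:ii}, note that $|r-\log_qm|=|\log_q\lambda|$.
If this tends to infinity, then Theorem~\ref{thm:be} provides the normalization, according to whether $\lambda\ge1$ or $\lambda<1$.
Otherwise, the hypotheses of~\ref{lim:i} hold along a subsequence.
The limit law in~\ref{lim:i} is nondegenerate, and its third cumulant is $-\gamma^3\lambda_0(1+\kappa^2)\neq0$, so it is not normal.
By the convergence of types theorem~\cite[Section~VIII.2]{Fel}, two nondegenerate limits of affine normalizations of the same sequence differ by an affine map.
Therefore no normalization of $\ct_\A(\M)$ converges to $G$, and Theorem~\ref{thm:limit} is proved.

\end{document}
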